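\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\XN}{\widetilde X^N}
\newcommand{\tq}{\widetilde q^N_\alpha}
\newcommand{\hq}{\widehat q^{N,n}_\alpha}
\newcommand{\mlip}{[m]_{\rm Lip}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{\Large\textbf{\textsc{Quantized Conditional Quantiles\\
as Weighted Averages: a Short Proof}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charlier, Paindaveine and Saracco approximate the conditional quantiles of a
response~$Y$ given a $d$-dimensional covariate~$X$ by conditioning on an optimal
$N$-point quantization of~$X$. Their main theorem bounds the $L_p$ error by a
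multiple of the square root of the quantization error, which gives the
rate~$N^{-1/(2d)}$. We give a short proof of this theorem. On each cell, the
quantized quantile is an average of the true quantiles, with weights bounded away
from zero and infinity, and Jensen's inequality concludes. Under the same
assumptions, the argument removes the square root and gives the rate~$N^{-1/d}$,
which cannot be improved in general. It also yields uniform convergence. We
finally give a direct proof that the sample version is consistent when the
empirical grid converges.
\end{abstract}

\section{Introduction}

The dependence of a real response~$Y$ on a random $d$-vector~$X$ can be described,
level by level, through the conditional quantiles
\[
q_\alpha(x)=\inf\{y\in\R: F(y|x)\ge\alpha\},\qquad \alpha\in(0,1),
\]
where $F(\cdot|x)$ is the distribution function of~$Y$ given~$X=x$. Their estimation
goes back to \citet{KB} for linear models. Nonparametric methods pool observations
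whose covariates are close to~$x$, by means of nearest neighbors or kernels; see
\citet{BG} and \citet{YJ}.

\citet{CPSa}, hereafter CPS, proposed to pool over the cells of an optimal
quantizer of~$X$. The method was studied numerically in \citet{CPSb} and extended to
vector responses in \citet{CPSc}. The main result of CPS, their Theorem~3.1, bounds
the $L_p$ distance between $q_\alpha(X)$ and its quantized approximation (our
references to CPS follow the numbering of the arXiv version). Their proof, the only
one we know of, takes five lemmas and a separate uniform convergence theorem. It
compares two expected check losses, then their minima, and then their minimizers,
and it ends with Zador's theorem.

In this note, we work instead with the equation that the quantized quantile solves.
This equation expresses it as a weighted average of~$q_\alpha$ over a cell. The
theorem then follows in a few lines, in a stronger form, and no comparison of
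losses, preliminary convergence result or asymptotic quantization theory is needed.

The ingredients have antecedents. \citet{ACF} showed that a misspecified linear
quantile regression solves a least squares problem weighted by averaged conditional
densities. Our identity~(\ref{identity}) is their iterative approximation property
with cell indicators as regressors, and we prove it directly. That a quantile of a
mixture lies between the quantiles of its components is folklore; see, e.g.,
Lemma~4.2 of \citet{ZC}. The conditional Jensen inequality is a standard tool in
quantization, which CPS apply to the losses. For series quantile regression,
\citet[Lemmas~1--2]{BCCF} bound the approximation error in $L_2$ and in sup norm,
with $L_2$ rates of the same type as ours, assuming among other things that the
conditional density has a bounded derivative. Our contribution is to observe that
the elementary facts above suffice for the theorem of CPS, for every $p\ge1$ and
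with no additional assumption.

Section~\ref{secquant} recalls the little that we need about quantization.
Section~\ref{secapprox} states the approximation results, and
Section~\ref{secest} treats the sample case. Section~\ref{secfinal} compares the two
proofs. All proofs are in the Appendix.

\section{Optimal quantization}\label{secquant}

Fix $p\ge1$, write $|\cdot|$ for the Euclidean norm, and let
$\|Z\|_p=(\E[|Z|^p])^{1/p}$. Given a grid
$\gamma^N=(\tilde x_1,\dots,\tilde x_N)\in(\R^d)^N$, denote by $\tilde x$ the grid
point nearest to~$x$, ties being broken by a fixed rule such as the smallest index.
This splits $\R^d$ into $N$ Borel \emph{cells}. The corresponding projection of~$X$
is denoted by~$\XN$. The grid is \emph{optimal} if it minimizes $\|X-\XN\|_p$. Such
a grid exists when $\|X\|_p<\infty$ \citep{Pages,GL}, and we fix one for each~$N$.

\begin{lemma}\label{lemquant}
Assume that the distribution $P_X$ of~$X$ charges no hyperplane and that its
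support~$S_X$ lies in a cube of side~$s$. Then
(i) $\|X-\XN\|_p\le s\sqrt d\,N^{-1/d}$ for all~$N$;
(ii) each of the $N$ cells has positive probability;
(iii) $\sup_{x\in S_X}|x-\tilde x|\to0$ as $N\to\infty$.
\end{lemma}

These facts are standard, and we include their proofs for completeness. Part~(ii)
only serves to make conditioning on a cell meaningful at every~$x$, and Part~(iii)
is not used for the main theorem.

\section{Conditional quantiles through optimal quantization}\label{secapprox}

With the check function $\rho_\alpha(z)=z(\alpha-\mathbb I_{[z<0]})$, the
approximation of $q_\alpha(x)$ introduced by CPS is
\begin{equation}\label{deftq}
\tq(x)=\arg\min_{a\in\R}\E\big[\rho_\alpha(Y-a)\,\big|\,\XN=\tilde x\big].
\end{equation}
We work under their assumptions.
\medskip

{\sc Assumption (A)} (i) $Y=m(X,\varepsilon)$, with $X$ and $\varepsilon$
independent; (ii) $m(x,z)=m_1(x)+m_2(x)z$, where $m_1:\R^d\to\R$ and
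$m_2:\R^d\to(0,\infty)$ are Lipschitz; (iii) $\|X\|_p$ and $\|\varepsilon\|_p$ are
finite; (iv) $P_X$ charges no hyperplane.
\medskip

{\sc Assumption (B)} (i) $S_X$ is compact; (ii) $\varepsilon$ has a continuous
density $f^\varepsilon:\R\to(0,\infty)$.
\medskip

Their Assumption~(A$'$) adds that $\|X\|_{p+\delta}<\infty$ for some $\delta>0$,
which already follows from~(B)(i). We let $\mlip$ be any constant such that
$\|m(u,\varepsilon)-m(v,\varepsilon)\|_p\le\mlip|u-v|$ for all $u,v\in\R^d$. It may
be the smallest one, or $[m_1]_{\rm Lip}+[m_2]_{\rm Lip}\|\varepsilon\|_p$, where
$[m_j]_{\rm Lip}$ is the Lipschitz constant of~$m_j$.

If $\varepsilon_\alpha$ is the $\alpha$-quantile of~$\varepsilon$, the conditional
quantile and the conditional density are
\[
q_\alpha(x)=m_1(x)+m_2(x)\varepsilon_\alpha
\quad\text{and}\quad
f(y|x)=\frac1{m_2(x)}\,f^\varepsilon\Big(\frac{y-m_1(x)}{m_2(x)}\Big).
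\]
Thus $q_\alpha$ is Lipschitz on~$\R^d$, and we call $\Lambda$ its Lipschitz
constant. Let $I=[\min_{S_X}q_\alpha,\max_{S_X}q_\alpha]$. Being continuous and
positive, $f$ has a minimum $f_->0$ and a maximum $f_+<\infty$ on the compact set
$I\times S_X$, and we put $\kappa=f_+/f_-$. None of these constants depends on~$N$.
Finally, for $x\in S_X$, let
\begin{equation}\label{defW}
W^N(x)=\int_0^1 f\big((1-t)q_\alpha(x)+t\,\tq(x)\,\big|\,x\big)\,dt
\quad\text{and}\quad L^N(x)=\frac1{W^N(x)}.
\end{equation}
This $L^N$ is the very function of CPS (Lemma~A.5), who write the
average~$W^N(x)$ as the value of $f(\cdot|x)$ at an intermediate point.

\begin{theorem}\label{main}
Fix $\alpha\in(0,1)$ and let Assumptions (A)--(B) hold. Then
\begin{enumerate}
\item[(i)] for every $N$,
\[
\|\tq(X)-q_\alpha(X)\|_p\le(1+\kappa)\,\Lambda\,\|X-\XN\|_p\,;
\]
\item[(ii)] $\|\tq(X)-q_\alpha(X)\|_p=O(N^{-1/d})$ as $N\to\infty$;
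\item[(iii)] the sequence $(L^N(X))$ is uniformly bounded and, for $N$ large enough,
\[
\|\tq(X)-q_\alpha(X)\|_p\le
2\sqrt{\max\Big(\frac\alpha{1-\alpha},\frac{1-\alpha}\alpha\Big)}\;
\mlip^{1/2}\,\|L^N(X)\|_p^{1/2}\,\|X-\XN\|_p^{1/2}.
\]
\end{enumerate}
\end{theorem}

Part~(iii) is Theorem~3.1(i) of CPS, with the same constant and the same~$L^N$, and
Part~(ii) improves the rate $O(N^{-1/(2d)})$ of their Theorem~3.1(ii). Their
Theorem~3.2, on uniform convergence, comes as a by-product, with an explicit bound.

\begin{theorem}\label{unif}
Fix $\alpha\in(0,1)$ and let Assumptions (A)--(B) hold. Then, as $N\to\infty$,
\[
\sup_{x\in S_X}|\tq(x)-q_\alpha(x)|\le2\Lambda\sup_{x\in S_X}|x-\tilde x|\to0 .
\]
\end{theorem}

The exponent in Theorem~\ref{main}(ii) is the best possible under these assumptions.

\begin{proposition}\label{sharp}
Let $X$ be uniform on $[0,1]^d$, and let $Y$ be the first coordinate of~$X$ plus an
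independent standard normal error. There is $c_d>0$ such that
$\|\tq(X)-q_\alpha(X)\|_p\ge c_dN^{-1/d}$ for all $N$, $\alpha$ and~$p$.
\end{proposition}

\section{Quantized conditional quantile estimators}\label{secest}

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, and let
$\hat\gamma^{N,n}=(\hat x^{N,n}_1,\dots,\hat x^{N,n}_N)$ be a grid computed from the
first $n$ of them. CPS take $p=2$ and use a stochastic gradient algorithm. Their
estimator $\hq(x)$ is a minimizer of $a\mapsto\sum_i\rho_\alpha(Y_i-a)$, the sum
being over those $i\le n$ for which $X_i$ and~$x$ lie in the same cell
of~$\hat\gamma^{N,n}$.
\medskip

{\sc Assumption (D)} (i) Up to relabelling, $\hat\gamma^{N,n}\to\gamma^N$ almost
surely as $n\to\infty$; (ii) $x$ has a unique nearest point in~$\gamma^N$, and the
minimizer in~(\ref{deftq}) is unique.
\medskip

These conditions are not listed in Theorem~4.1 of CPS, but their proof relies on
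them. Condition~(i) is the form of their standing hypothesis~(B.1) given in their
Lemma~B.1(ii); like them, we assume it and do not derive it from the algorithm.
Condition~(ii) makes the limit $\tq(x)$ unambiguous. Its first half holds for
$P_X$-almost every~$x$, and its second half holds under~(B)(ii).

\begin{theorem}\label{consist}
Fix $\alpha\in(0,1)$, $x\in S_X$ and~$N$. Under Assumptions (A), (B)(i) and~(D),
$\hq(x)\to\tq(x)$ almost surely as $n\to\infty$.
\end{theorem}

CPS state convergence in probability, for $p=2$ and an absolutely continuous~$P_X$.

\section{Final comments}\label{secfinal}

The square root in the original bound is a cost of comparing losses. Quantization
changes the expected loss by an amount of the order of $\|X-\XN\|_p$, whereas the
loss grows only quadratically away from its minimizer. The distribution function
crosses the level~$\alpha$ linearly, so that no order of accuracy is lost by working
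with it.

Our route also avoids a faulty step. In the arXiv version of CPS, the proof of
Theorem~3.1 starts from a pointwise inequality which implies that
$\rho_\alpha(y-r)\ge\rho_\alpha(y-s)$ for $r<y\le s$. This fails when $y$ is close
to~$r$. Theorem~\ref{main}(iii) shows that their statement is nevertheless correct.

Finally, the proof of Theorem~\ref{main}(i) uses neither the optimality of the grid
nor the location--scale form of the model. It applies to any grid, provided that
$S_X$ is compact, $Y$ is integrable, $q_\alpha$ is Lipschitz, and $f(y|x)$ is
positive and jointly continuous.

\appendix

\section{Proofs of Sections \ref{secquant} and \ref{secapprox}}

\begin{proof}[Proof of Lemma~\ref{lemquant}]
(i) Cut the cube into $k^d\le N$ equal subcubes, where
$k=\lfloor N^{1/d}\rfloor\ge N^{1/d}/2$. Every point of $S_X$ is within
$s\sqrt d/(2k)$ of one of their centers, and the optimal grid does at least as well
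in~$L_p$.

(ii) Since $P_X$ has no atom, some $z\in S_X$ is not a grid point. If a cell had
probability zero, we could move its grid point to~$z$. The distance from $X$ to the
grid would almost surely not increase, and it would strictly decrease when $X$ is
near~$z$, an event of positive probability. This contradicts optimality.

(iii) Given $r>0$, cover $S_X$ by finitely many open balls of radius~$r$ centered
in~$S_X$, and let $\eta>0$ be the smallest of their probabilities. If
$|x-\tilde x|>3r$ for some $x\in S_X$, then one of these balls is at distance at
least~$r$ from the grid, so that $\|X-\XN\|_p^p\ge\eta r^p$. By~(i), this is
impossible for large~$N$.
\end{proof}

From now on, we write $q$ and $\tilde q$ for the functions $q_\alpha$ and~$\tq$,
we put $W=W^N(X)$, and we let $C_x=\{z\in S_X:\tilde z=\tilde x\}$. Note that
$\tilde q$ is constant on each~$C_x$.

\begin{lemma}\label{key}
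Under Assumptions (A)--(B), (i) $\inf_{C_x}q\le\tilde q(x)\le\sup_{C_x}q$ for every
$x\in S_X$; (ii) almost surely, $f_-\le W\le f_+$ and
\begin{equation}\label{identity}
\E\big[W\,\{\tilde q(X)-q(X)\}\,\big|\,\XN\big]=0 .
\end{equation}
\end{lemma}

\begin{proof}
(i) The distribution function of $Y$ given $\XN=\tilde x$ is
$H(a)=\E[F(a|X)\,|\,X\in C_x]$. Like each $F(\cdot|z)$, it is continuous and strictly
increasing. The criterion in~(\ref{deftq}) has derivative $H(a)-\alpha$, so
$\tilde q(x)$ is the unique solution of $H(a)=\alpha$. Since $F(q(z)|z)=\alpha$ for
all~$z$, we have $H(\inf_{C_x}q)\le\alpha\le H(\sup_{C_x}q)$, and (i) follows.

(ii) By (i), both $\tilde q(X)$ and $q(X)$ lie in~$I$, so that (\ref{defW}) gives
$f_-\le W\le f_+$. Moreover,
\[
W\,\{\tilde q(X)-q(X)\}=F(\tilde q(X)|X)-F(q(X)|X)=F(\tilde q(X)|X)-\alpha,
\]
and the mean of the right-hand side given $X\in C_x$ is $H(\tilde q(x))-\alpha=0$.
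\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Let $D=q(X)-q(\XN)$ and $T=\tilde q(X)-q(\XN)$, so that
$\tilde q(X)-q(X)=T-D$. As $T$ is a function of~$\XN$, Lemma~\ref{key}(ii) gives
\[
|T|=\frac{\big|\E[WD\,|\,\XN]\big|}{\E[W\,|\,\XN]}\le\kappa\,\E\big[|D|\,\big|\,\XN\big].
\]
By Jensen's inequality, $\|T\|_p\le\kappa\|D\|_p$. Hence
\[
\|T-D\|_p\le(1+\kappa)\|D\|_p\le(1+\kappa)\Lambda\|X-\XN\|_p .
\]

(ii) Combine (i) with Lemma~\ref{lemquant}(i).

(iii) Lemma~\ref{key}(ii) gives $1/f_+\le L^N(X)\le1/f_-$. If $\mlip=0$, then the law
of $m(x,\varepsilon)$ does not depend on~$x$, so $\Lambda=0$ and the left-hand side
vanishes by~(i). Otherwise, the right-hand side is at least
$2(\mlip/f_+)^{1/2}\|X-\XN\|_p^{1/2}$. Since $\|X-\XN\|_p\to0$, this is at least the
bound in~(i) for all large~$N$.
\end{proof}

This completes the proof of the main theorem. We turn to the two complements.

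\begin{proof}[Proof of Theorem~\ref{unif}]
By Lemma~\ref{key}(i),
$|\tilde q(x)-q(x)|\le\Lambda\sup_{z\in C_x}|z-x|$, and
$|z-x|\le|z-\tilde z|+|x-\tilde x|$ for $z\in C_x$. The convergence is
Lemma~\ref{lemquant}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
Put $r=N^{-1/d}$, $R=4\sqrt d$ and $\eta=(2R)^{1-d}/8$. By Lemma~\ref{lemquant}(i)
and Markov's inequality, $P[|X-\XN|>Rr]\le1/4$. Here $q(x)$ is the first coordinate
of~$x$ plus a constant. In each cell, the points with $|x-\tilde x|\le Rr$ and
$|\tilde q(x)-q(x)|\le\eta r$ therefore lie in a box of volume
$2\eta r(2Rr)^{d-1}=1/(4N)$. These $N$ boxes have total probability at most~$1/4$.
Hence $P[|\tilde q(X)-q(X)|>\eta r]\ge1/2$, and we may take $c_d=\eta/2$.
\end{proof}

\section{Proof of Theorem~\ref{consist}}

Label the grids so that $\tilde x=\tilde x_1$ and
$\Delta_n=\max_j|\hat x^{N,n}_j-\tilde x_j|\to0$ almost surely. Let $C$ and
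$\widehat C_n$ be the cells of $\tilde x_1$ and $\hat x_1^{N,n}$ in their respective
grids, and set
\[
g(z)=|z-\tilde x_1|-\min_{j\ge2}|z-\tilde x_j|
\]
(with $g=-\infty$ if $N=1$). A point $z$ belongs to both cells if
$g(z)<-2\Delta_n$, and to neither if $g(z)>2\Delta_n$. Since $g(x)<0$ by~(D)(ii), we
have $x\in\widehat C_n$ for all large~$n$, almost surely. By the strong law of large
numbers, almost surely and for every integer $k\ge1$,
\[
\limsup_{n\to\infty}\frac1n\,\#\{i\le n:X_i\in C\triangle\widehat C_n\}
\le P[|g(X)|\le1/k].
\]
As $k\to\infty$, the bound decreases to $P[g(X)=0]$. This probability is zero,
because the grid points are distinct by Lemma~\ref{lemquant}(ii), so that $\{g=0\}$
lies in a finite union of hyperplanes.

We may thus replace $\widehat C_n$ by~$C$ in empirical frequencies. Since
$P[X\in C]>0$, the strong law gives, for each $a\in\R$,
\[
\widehat H_n(a):=
\frac{\#\{i\le n:X_i\in\widehat C_n,\ Y_i\le a\}}{\#\{i\le n:X_i\in\widehat C_n\}}
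\to H(a):=P[Y\le a\,|\,X\in C]
\quad\text{almost surely.}
\]
For any distribution function $G$ with a finite mean, the minimizers of
$a\mapsto\int\rho_\alpha(y-a)\,dG(y)$ are the points with $G(a-)\le\alpha\le G(a)$.
Uniqueness in~(D)(ii) therefore implies that
$H(\tilde q(x)-\delta)<\alpha<H(\tilde q(x)+\delta)$ for each $\delta>0$. Almost
surely, $\widehat H_n$ satisfies the same two inequalities for all large~$n$, and
then $|\hq(x)-\tilde q(x)|\le\delta$. Letting $\delta\to0$ along a sequence ends the
proof. \qed

\begin{thebibliography}{99}

\bibitem[Angrist et~al.(2006)]{ACF}
Angrist, J., Chernozhukov, V. and Fern\'andez-Val, I. (2006).
Quantile regression under misspecification, with an application to the U.S. wage
structure. \emph{Econometrica} 74, 539--563.

\bibitem[Belloni et~al.(2019)]{BCCF}
Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019).
Conditional quantile processes based on series or many regressors.
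\emph{J. Econometrics} 213, 4--29. Numbering as in arXiv:1105.6154.

\bibitem[Bhattacharya and Gangopadhyay(1990)]{BG}
Bhattacharya, P.K. and Gangopadhyay, A.K. (1990).
Kernel and nearest-neighbor estimation of a conditional quantile.
\emph{Ann. Statist.} 18, 1400--1415.

\bibitem[Charlier et~al.(2015a)]{CPSa}
Charlier, I., Paindaveine, D. and Saracco, J. (2015a).
Conditional quantile estimation through optimal quantization.
\emph{J. Statist. Plann. Inference} 156, 14--30. arXiv:1405.2781.

\bibitem[Charlier et~al.(2015b)]{CPSb}
Charlier, I., Paindaveine, D. and Saracco, J. (2015b).
Conditional quantile estimation based on optimal quantization: from theory to
practice. \emph{Comput. Statist. Data Anal.} 91, 20--39.

\bibitem[Charlier et~al.(2020)]{CPSc}
Charlier, I., Paindaveine, D. and Saracco, J. (2020).
Multiple-output quantile regression through optimal quantization.
\emph{Scand. J. Statist.} 47, 250--278.

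\bibitem[Graf and Luschgy(2000)]{GL}
Graf, S. and Luschgy, H. (2000).
\emph{Foundations of Quantization for Probability Distributions}.
Lecture Notes in Mathematics 1730, Springer.

\bibitem[Koenker and Bassett(1978)]{KB}
Koenker, R. and Bassett, G. (1978).
Regression quantiles. \emph{Econometrica} 46, 33--50.

\bibitem[Pag\`es(1998)]{Pages}
Pag\`es, G. (1998).
A space quantization method for numerical integration.
\emph{J. Comput. Appl. Math.} 89, 1--38.

\bibitem[Yu and Jones(1998)]{YJ}
Yu, K. and Jones, M.C. (1998).
Local linear quantile regression. \emph{J. Amer. Statist. Assoc.} 93, 228--237.

\bibitem[Zhang and Chen(2021)]{ZC}
Zhang, Q. and Chen, J. (2021).
Minimum Wasserstein distance estimator under finite location-scale mixtures.
arXiv:2107.01323.

\end{thebibliography}

\end{document}
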